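\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{On the Optimal Lipschitz Constant of the\\ Sparse Regression LDPC Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression LDPC codes are decoded by approximate message passing (AMP), with $N$ rounds of belief propagation (BP) over $\F_q$ serving as the denoiser.
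This denoiser is known to be Lipschitz when BP encounters no cycles.
This article removes the girth assumption and finds the optimal constant.
At effective noise variance $\tau^2$, the constant is at most $\|W\|/(2\tau^2)$, where $W$ counts non-backtracking walks of length at most $2N$.
Over large fields, equality holds on every graph for suitable edge weights, and for most weights when check degrees exceed variable degrees.
Over $\F_{2^m}$, a switching argument gives a smaller bound when checks are large.
For maximum degrees $d_v\ge3$ and $d_c$, the worst-case growth per round is $d_v\sqrt{d_c\min\{m,d_c\}}$, up to an absolute factor.
These bounds also hold in a stronger, section-wise norm.
This leads to a finite-length state evolution theorem that allows short cycles, fields larger than any power of the block length, and BP messages that are kept between AMP iterations.
\end{abstract}

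\section{Introduction and Background}

Low-density parity-check (LDPC) codes are decoded by belief propagation (BP), whose output after finitely many rounds is an exact marginal on a computation tree~\cite{weiss}.
Computation trees and bounds on the propagation of message errors are classical tools for proving that BP converges~\cite{tatikonda,ihler,mooij}.
Sparse regression codes (SPARCs)~\cite{joseph} can be decoded by approximate message passing (AMP), whose performance is tracked by state evolution~\cite{bayati}.
Without an outer code, state evolution has been quantified for growing section sizes~\cite{rush}.
For non-separable denoisers, it was established under a uniform Lipschitz hypothesis by Berthier, Montanari, and Nguyen~\cite{berthier}, and made non-asymptotic by Reeves~\cite{reeves}.

Ebert, Chamberland, and Narayanan~\cite{ebert} combine the two families by running BP on an outer LDPC code inside the AMP denoiser.
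Their main theorem states that this denoiser is Lipschitz under a sub-girth condition.
The proof is written for unit edge weights and uses the absence of repeated variables from the computation trees.
It bounds each Jacobian entry by $1/\tau^2$; summing these bounds gives a constant proportional to the field size $q$.
Earlier, Amalladinne \textit{et al.}~\cite{amalladinne} treated one round of BP in unsourced random access.
Later, Liu, Hsieh, and Venkataramanan~\cite{liu} bounded the Jacobian for binary codes of fixed length, again below the girth.
The journal version~\cite{journal} of~\cite{ebert} also considers keeping BP messages between AMP iterations.
To our knowledge, its analysis retains the sub-girth condition, and the optimal constant has not been determined in any of these settings.

This article makes three contributions.
First, Theorem~\ref{thm:main} gives a Lipschitz constant that is independent of $q$ and valid for all graphs, edge weights, and numbers of rounds, and it shows that this constant is attained.
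Second, Theorem~\ref{thm:two} shows that over $\F_{2^m}$ a check of any degree effectively transmits perturbations from at most $m$ of its inputs.
Together with a matching construction, this identifies how the worst-case constant depends on both degrees and on the field.
Third, Theorem~\ref{thm:se} proves the Gaussian approximation that the Lipschitz theorem of~\cite{ebert} is meant to support, with an error that depends on $q$ only through $\ln q$.

The last result needs more than Euclidean Lipschitz continuity.
When $q$ grows, the aspect ratio of the sensing matrix tends to zero, which is excluded in~\cite{berthier}, and Euclidean stability estimates lose a power of $q$ per iteration.
We therefore work with section-wise norms, in which the sensing matrix is bounded.

\section{System Model}

We use the code construction of~\cite{ebert}.

\subsection{Encoding}

The outer code is defined by a simple bipartite graph with $L$ variable nodes and $M$ check nodes.
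Variable degrees are at most $d_v$, and check degrees lie between $2$ and $d_c$.
Neighborhoods are denoted by $\partial$.
Each edge has a weight $\omega_{\ell c}\in\F_q\setminus\{0\}$, and $x\in\F_q^L$ is a codeword if $\sum_{\ell\in\partial c}\omega_{\ell c}x_\ell=0$ for every check $c$.

A codeword is mapped to $s=(e_{x_1},\dots,e_{x_L})\in\R^{qL}$, where $(e_g)_{g\in\F_q}$ is the standard basis of $\R^q$.
The receiver observes
\[
y=As+w\in\R^n .
\]
The entries of $A$ are $\mathcal N(0,1/n)$, those of $w$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.
For a vector $h=(h_1,\dots,h_L)$ with sections $h_\ell\in\R^q$, put
\[
\|h\|_{2,\infty}=\Big(\sum_\ell\|h_\ell\|_\infty^2\Big)^{1/2},\qquad
\|h\|_{2,1}=\Big(\sum_\ell\|h_\ell\|_1^2\Big)^{1/2}.
\]
These norms are dual, and $\|h\|_{2,\infty}\le\|h\|\le\|h\|_{2,1}$.
A norm without subscript is Euclidean for vectors and spectral for matrices.

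\subsection{Decoding}

Starting from $s^0=0$, the decoder computes, for $t\ge0$,
\begin{equation}\label{eq:amp}
z^t=y-As^t+\sum_{i<t}b_{ti}z^i,\qquad
r^t=A^{\top}z^t+s^t,\qquad
s^{t+1}=\eta_t(r^0,\dots,r^t).
\end{equation}
The denoiser $\eta_t$ treats $r^t$ as an observation of $s$ in Gaussian noise of variance $\tau_t^2$.
It depends on earlier observations only if BP messages are kept between iterations.

We consider two choices of Onsager coefficients.
The \emph{exact} coefficients are $b_{ti}=n^{-1}\dv_i\eta_{t-1}(r^0,\dots,r^{t-1})$, where $\dv_i$ is the divergence in $r^i$.
The \emph{closed-form} coefficients of~\cite{ebert} are $b_{t,t-1}=(L-\|s^t\|^2)/(n\tau_{t-1}^2)$ and $b_{ti}=0$ otherwise.

\section{Differentiating the BP Denoiser}

\subsection{Belief Propagation}

One round of BP with input $(r,\tau)$ updates all variable messages and then all check messages:
\begin{align*}
\mu_{\ell\to c}(g)&\propto e^{r_\ell(g)/\tau^2}\prod_{c'\in\partial\ell\setminus c}\mu_{c'\to\ell}(g),\\
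\mu_{c\to\ell}(g)&\propto\sum_{x\in\F_q^{\partial c}:\,x_\ell=g}\mathbf 1\Big\{\sum_{j\in\partial c}\omega_{jc}x_j=0\Big\}\prod_{j\in\partial c\setminus\ell}\mu_{j\to c}(x_j).
\end{align*}

\begin{definition}[BP-$N$ Denoiser]
Starting from uniform check messages, perform $N$ rounds.
Section $\ell$ of $\eta(r)$ is the probability vector
\begin{equation}\label{eq:belief}
\hat s_\ell(r)(g)\propto e^{r_\ell(g)/\tau^2}\prod_{c\in\partial\ell}\mu_{c\to\ell}(g).
\end{equation}
We write $\Lip_2(\eta)$ for its Euclidean Lipschitz constant, and $\Lip_*(\eta)$ for its Lipschitz constant from $\|\cdot\|_{2,\infty}$ to $\|\cdot\|_{2,1}$.
\end{definition}

This is the denoiser of~\cite{ebert}, with no restriction on $N$.

\subsection{Computation Trees}

The nodes of the computation tree $\T_\ell$ are the non-backtracking walks of length at most $2N$ that start at variable $\ell$.
The root $o$ is the empty walk, and $\pi(u)$ denotes the endpoint of walk $u$.
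The tree inherits node types and edge weights from the graph, so it defines a linear code $\mathcal C_\ell$.
Below, $u$ always ranges over variable nodes of the tree.
Define
\[
W_{\ell j}=\#\{u\in\T_\ell:\pi(u)=j\},\qquad
S(k)=1+d_vk\sum_{i=0}^{N-1}\big((d_v-1)k\big)^i .
\]
Reversing walks shows that $W$ is symmetric.
Its row sums are at most $S(d_c-1)$, so $\|W\|\le S(d_c-1)$, with equality for $(d_v,d_c)$-regular graphs.

Unrolling the updates shows that $\hat s_\ell(r)$ is the law of $X_o$ under
\begin{equation}\label{eq:tree}
P_\ell(X=x)\propto\mathbf 1\{x\in\mathcal C_\ell\}\exp\Big(\tau^{-2}\sum_u r_{\pi(u)}(x_u)\Big).
\end{equation}
This standard representation~\cite{weiss} holds whether or not variables repeat in the tree.

\begin{proposition}[Jacobian]\label{prop:jac}
The map $\eta$ is smooth and, for $a\in\R^q$ and $h\in\R^{qL}$,
\begin{equation}\label{eq:jac}
\ip{a}{D\hat s_\ell(r)h}=\tau^{-2}\sum_{u\in\T_\ell}\Cov_\ell\big(a(X_o),h_{\pi(u)}(X_u)\big).
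\end{equation}
\end{proposition}
\begin{IEEEproof}
The normalizing constant in \eqref{eq:tree} is a nonempty finite sum of exponentials, since $0\in\mathcal C_\ell$.
By the quotient rule, the derivative of $\E_\ell F(X)$ in direction $h$ is $\tau^{-2}\Cov_\ell(F(X),\sum_u h_{\pi(u)}(X_u))$ for every function $F$.
Take $F(X)=a(X_o)$.
\end{IEEEproof}

In particular, the entries in block $(\ell,j)$ of the Jacobian have magnitude at most $W_{\ell j}/(4\tau^2)$.

\section{Optimal Lipschitz Constants}

For $a\in\R^q$, let $\rho(a)=\frac12(\max_g a(g)-\min_g a(g))$.
Then
\begin{equation}\label{eq:rho}
\rho(a)\le\min\{\|a\|_\infty,\ \|a\|/\sqrt2\},
\end{equation}
and $a(X)$ has variance at most $\rho(a)^2$ for every random symbol $X$.
Since $\eta$ is smooth, $\Lip_2(\eta)$ is the supremum of $\ip{a}{D\eta(r)h}$ over $r$ and Euclidean unit vectors $a,h\in\R^{qL}$.
By duality, $\Lip_*(\eta)$ is the same supremum over unit vectors of $\|\cdot\|_{2,\infty}$.

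\subsection{Arbitrary Fields}

The extremal inputs leave only two possible words on each computation tree.
They come from codewords of the following kind.

\begin{definition}[Rigid Codeword]
A codeword $x$ is \emph{rigid} if all its entries are nonzero and $\sum_{j\in J}\omega_{jc}x_j\ne0$ for every check $c$ and every nonempty proper subset $J$ of $\partial c$.
\end{definition}

\begin{proposition}\label{prop:rigid}
(i) If $q=p^m$ with $p$ prime and $d_c\le1+m(p-1)$, then some choice of edge weights admits a rigid codeword.

(ii) Suppose $|\partial Q|>|Q|$ for every nonempty set $Q$ of checks.
If the weights are independent and uniform on $\F_q\setminus\{0\}$, then a rigid codeword exists with probability at least
\[
1-\frac{(M+1)(L+2^{d_c}M)}{q-1}.
\]
\end{proposition}
\begin{IEEEproof}
For (i), we use the standard extremal sequence for the Davenport constant of $\F_p^m$~\cite{olson}.
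At a check of degree $d$, take $d-1$ weights from a basis of $\F_q$ over $\F_p$, using each basis element at most $p-1$ times.
No nonempty subfamily of these sums to zero.
Choose the last weight so that the total is zero; it is then nonzero.
The complement of a zero-sum subfamily also has sum zero, so the all-ones word is rigid.

For (ii), rigidity asks that at most $L+2^{d_c}M$ linear forms be nonzero at $x$.
Fix one form and append it as a row to the parity-check matrix.
If it is a partial sum of check $c$, subtract it from row $c$, which splits that check into two nonempty parts.
Every weight occurs exactly once in the resulting matrix.

Take a nonempty set of its rows, and let $Q$ consist of the checks that are present in full.
The set has at most $|Q|+1$ rows.
If $Q$ is nonempty, these rows meet at least $|Q|+1$ columns.
Otherwise there is a single row, which is nonzero.
By Hall's theorem, the rows can be matched to distinct columns.
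Different matchings give different monomials, so some minor of order $M+1$ is a nonzero polynomial in the weights, of degree at most $M+1$.
By the Schwartz--Zippel lemma, it vanishes with probability at most $(M+1)/(q-1)$.

Thus, with the stated probability, no form lies in the row space of the parity-check matrix.
Each form then vanishes on a fraction $1/q$ of the code.
When the stated bound is positive, there are fewer than $q$ forms, so some codeword avoids all their kernels.
\end{IEEEproof}

Counting edges shows that the hypothesis of (ii) holds whenever every check degree exceeds $d_v$.

\begin{theorem}\label{thm:main}
For every field, graph, choice of edge weights, and number of rounds,
\begin{equation}\label{eq:main}
\Lip_2(\eta)\le\frac{\|W\|}{2\tau^2},\qquad \Lip_*(\eta)\le\frac{\|W\|}{\tau^2}.
\end{equation}
If the code has a rigid codeword, both bounds are equalities for all $N$ and $\tau$.
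\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:jac} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bilinear}
|\ip{a}{D\eta(r)h}|\le\tau^{-2}\sum_{\ell,j}\rho(a_\ell)W_{\ell j}\rho(h_j).
\end{equation}
With \eqref{eq:rho}, this proves \eqref{eq:main}.

Let $x$ be rigid.
Set $r_\ell(g)=0$ for $g\in\{0,x_\ell\}$ and $r_\ell(g)=-B$ otherwise.
As $B\to\infty$, the law $P_\ell$ tends to the uniform law on the words of $\mathcal C_\ell$ with $X_u\in\{0,x_{\pi(u)}\}$ for all $u$.
By rigidity, the symbols around each check are then all zero or all nonzero.
The tree is connected, so exactly two words remain: $0$ and $(x_{\pi(u)})_u$.

Since $W$ is symmetric and nonnegative, it has a unit eigenvector $\varphi$ with eigenvalue $\|W\|$.
Take $a_\ell=h_\ell=\varphi_\ell(e_0-e_{x_\ell})$.
The covariance in \eqref{eq:jac} tends to $\varphi_\ell\varphi_{\pi(u)}$, so $\ip{a}{D\eta(r)h}\to\|W\|/\tau^2$.
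Finally, $\|h\|^2=2$ and $\|h\|_{2,\infty}=1$.
\end{IEEEproof}

For example, take $(d_v,d_c)$-regular graphs with fixed $d_c>d_v$ and uniformly random weights.
If $q/L^2\to\infty$, then $\Lip_2(\eta)=S(d_c-1)/(2\tau^2)$ for all $N$ with probability tending to one.

\subsection{Fields of Characteristic Two}

High-rate outer codes have large checks, and these admit no rigid codeword over a small field.
In this subsection, $q=2^m$, as in the construction of~\cite{ebert}, and
\[
k=\min\{m,\ d_c-1\}.
\]
The next lemma uses two independent copies of the tree word, a device familiar from correlation inequalities~\cite{ginibre}.
The point is that the copies can be exchanged on a small set containing the root.

\begin{lemma}[Switching]\label{lem:switch}
Fix $r$, $\ell$, and $a\in\R^q$.
There are numbers $\theta_u\in[0,\rho(a)]$ with $\sum_u\theta_u\le S(k)\rho(a)$ such that
\[
|\Cov_\ell(a(X_o),f(X_u))|\le\theta_u\,\rho(f)\qquad\text{for all }u\in\T_\ell,\ f\in\R^q .
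\]
\end{lemma}
\begin{IEEEproof}
For each $\Delta\in\mathcal C_\ell$, we build a set $J(\Delta)$ of variable nodes, starting with $o$ and moving outward.
Consider a check whose parent is in the set.
The weighted symbols of $\Delta$ at its children sum to the weighted symbol at its parent.
Add a smallest set of children with this same sum.
Their weighted symbols are linearly independent over $\F_2$, for otherwise a zero-sum subset could be removed.
Hence at most $k$ children are added.
Below a check whose parent is outside the set, add nothing.
Then $|J(\Delta)|\le S(k)$ and $\Delta\mathbf 1_{J(\Delta)}\in\mathcal C_\ell$.

Let $X,Y$ be independent with law $P_\ell$, and put $\Delta=X+Y$ and $J=J(\Delta)$.
Adding $\Delta\mathbf 1_J$ to both words exchanges their symbols on $J$.
This operation keeps both words in $\mathcal C_\ell$, preserves the product of their probabilities, and leaves $\Delta$ unchanged.
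It is therefore a measure-preserving involution that fixes $J$.
When $u\notin J$, it reverses the sign of $(a(X_o)-a(Y_o))(f(X_u)-f(Y_u))$.
Consequently,
\[
\Cov_\ell(a(X_o),f(X_u))=\tfrac12\E\big[(a(X_o)-a(Y_o))(f(X_u)-f(Y_u))\mathbf 1\{u\in J\}\big].
\]
The covariance bound follows with $\theta_u=\E[|a(X_o)-a(Y_o)|\mathbf 1\{u\in J\}]$.
If $F$ is the distribution function of $a(X_o)$, then $\E|a(X_o)-a(Y_o)|=2\int F(1-F)\le\rho(a)$.
This gives both bounds on the $\theta_u$.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
Let $q=2^m$ and $k=\min\{m,d_c-1\}$.

(a) For every graph, choice of weights, and section $\ell$,
\[
\|\hat s_\ell(r)-\hat s_\ell(r')\|_1\le S(k)\,\tau^{-2}\|r-r'\|_\infty .
\]
The constant is optimal for every $(d_v,d_c)$-regular graph of girth greater than $4N$, whatever its weights.

(b) Both bounds in \eqref{eq:main} hold with $\|W\|$ replaced by $\sqrt{S(k)S(d_c-1)}$.

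(c) Let $d_v\ge3$, $N\ge1$, and $\kappa=d_v\sqrt{kd_c}$.
Over all weighted graphs that obey the degree bounds,
\[
\frac{(\kappa/8)^N}{2\tau^2}\le\sup\Lip_2(\eta)\le\frac{\kappa^N}{\tau^2}.
\]
\end{theorem}
\begin{IEEEproof}
The inequality in (a) follows from \eqref{eq:jac} and Lemma~\ref{lem:switch}.
For optimality, note that every nonzero $g_1\in\F_q$ is a sum of $k$ elements that are independent over $\F_2$.
Indeed, extend it to a basis $g_1,\dots,g_m$ and take $g_1+\dots+g_k,\ g_2,\dots,g_k$.
Build $x\in\mathcal C_\ell$ outward from $x_o=1$.
At each check with a nonzero parent, split the weighted parent symbol in this way among $k$ children, and set all other symbols to zero.
The word $x$ has $S(k)$ nonzero entries.

The girth assumption makes $\pi$ injective.
We may therefore set $r_{\pi(u)}$ to $0$ on $\{0,x_u\}$ and to $-B$ elsewhere.
As in Theorem~\ref{thm:main}, $P_\ell$ tends to the uniform law on $\{0,x\}$.
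With $a=e_0-e_1$ and $h_{\pi(u)}=e_0-e_{x_u}$, expression \eqref{eq:jac} tends to $S(k)/\tau^2$.

For (b), the lemma gives $\sum_u\theta_u^2\le S(k)\rho(a_\ell)^2$ on $\T_\ell$.
Two applications of Cauchy--Schwarz yield
\begin{align*}
\tau^2|\ip{a}{D\eta(r)h}|
&\le\sqrt{S(k)}\sum_\ell\rho(a_\ell)\Big(\sum_jW_{\ell j}\rho(h_j)^2\Big)^{1/2}\\
&\le\sqrt{S(k)S(d_c-1)}\Big(\sum_\ell\rho(a_\ell)^2\Big)^{1/2}\Big(\sum_j\rho(h_j)^2\Big)^{1/2},
\end{align*}
because the column sums of $W$ are at most $S(d_c-1)$.
Now apply \eqref{eq:rho}.

The upper bound in (c) follows from (b) and $S(j)\le2(d_vj)^N$ for $j\ge1$.
The lower bound is Proposition~\ref{prop:layer} in Appendix~\ref{app:layer}.
\end{IEEEproof}

\section{State Evolution}

Fix a number $T$ of AMP iterations.
We allow two BP schedules.
In the first, every iteration restarts from uniform messages and performs at most $N$ rounds.
In the second, check messages are kept between iterations and at most $N$ rounds are performed in total.
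In both, the numbers of rounds are fixed in advance, and iteration $t$ uses $(r^t,\tau_t)$ in its rounds and in \eqref{eq:belief}.

State evolution defines centered, jointly Gaussian vectors $H^0,H^1,\dots$ in $\R^{qL}$ through $U^0=s$ and
\begin{equation}\label{eq:se}
\Cov(H^i,H^t)=\Big(\sigma^2+\frac{\E\ip{U^i}{U^t}}{n}\Big)I,\qquad
U^{t+1}=s-\eta_t(s+H^0,\dots,s+H^t).
\end{equation}
The decoder uses $\tau_t^2=\sigma^2+\E\|U^t\|^2/n$.
These values do not depend on the transmitted word, because translation by a codeword permutes the entries of each section and commutes with BP.

\begin{condition}[Rate and Signal-to-Noise Ratio]\label{cond}
We have $n>T$, $L\ln q\le\gamma n$, and $n\sigma^2\le\gamma L$ for a constant $\gamma$.
\end{condition}

\begin{theorem}\label{thm:se}
Assume Condition~\ref{cond} and let $\Lambda=\max\{1,\|W\|/\sigma^2\}$.
Put $\beta=0$ for the exact Onsager coefficients and $\beta=(\tr W-L)/(n\sigma^2)$ for the closed-form coefficients.
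For either schedule and every codeword, \eqref{eq:amp} and \eqref{eq:se} can be coupled as follows.
For each $\delta>0$, with probability at least $1-\delta$ and for all $t\le T$,
\[
\frac{\|r^t-s-H^t\|_{2,\infty}}{\sqrt L}
+\frac{\big|\,\|s-s^t\|^2-n(\tau_t^2-\sigma^2)\big|}{L}
\le C\Lambda^{2T+2}\big(L^{-1/6}+\beta\big),
\]
where $C$ depends only on $T$, $\gamma$, and $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:se}.

\begin{remark}
At a fixed inner rate and signal-to-noise ratio, $\Lambda$ is of order $\|W\|\ln q$.
With exact coefficients, the error thus vanishes on all graphs for which $\|W\|\ln q=o(L^{1/(12T+12)})$.
This permits superpolynomial $q$, degrees that grow like a small power of $L$, or a number of rounds that is a small multiple of $\ln L$.
For the closed form, $\beta=0$ when the girth exceeds $2N$.
If the degrees and $N$ are bounded, then $\beta$ is at most a constant times the number of cycles of length at most $2N$, divided by $L$.
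\end{remark}

\section{Conclusion}

The BP denoiser has a Lipschitz constant that does not depend on the field size and requires no girth assumption.
The constant is exact over large fields, and its worst-case growth per round is determined up to an absolute factor over every field of characteristic two.
The section-wise form of the bound gives state evolution for growing fields and for decoders that keep their messages.
The factor $8$ in Theorem~\ref{thm:two} and the exponents in Theorem~\ref{thm:se} are not claimed to be optimal.
An analogue of Lemma~\ref{lem:switch} in odd characteristic is left open.

\appendices

\section{Onsager Term on Graphs with Cycles}

Under either schedule, section $\ell$ of $\eta_t$ is the root marginal on a truncation of $\T_\ell$.
Node $u$ carries the factor $\exp(r^{i(u)}_{\pi(u)}(x_u)/\tau_{i(u)}^2)$.
Here $i(o)=t$, and otherwise $i(u)$ is the AMP iteration in which $u$ sent its message to its parent.

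\begin{lemma}\label{lem:ons}
Let $D_i$ denote the Jacobian with respect to $r^i$.

(i) $|\ip{a}{D_i\eta_t\,h}|\le\Lambda\|a\|_{2,\infty}\|h\|_{2,\infty}$.

(ii) Both choices of Onsager coefficients satisfy $|b_{ti}|\le\Lambda L/n$, and they differ by at most $(\tr W-L)/(n\sigma^2)$.

(iii) In each argument, $\dv_i\eta_t$ is $2\Lambda^2\sqrt L$-Lipschitz with respect to $\|\cdot\|_{2,\infty}$.
\end{lemma}
\begin{IEEEproof}
Formula \eqref{eq:jac} holds for $D_i$ with $\tau=\tau_i\ge\sigma$ and with the sum restricted to $i(u)=i$.
Thus \eqref{eq:bilinear} gives (i).
Taking the trace, with $X,Y$ independent copies of the tree word, gives
\[
\dv_i\eta_t=\tau_i^{-2}\sum_\ell\ \sum_{u:\,\pi(u)=\ell,\ i(u)=i}\E_\ell\big[\mathbf 1\{X_o=X_u\}-\mathbf 1\{X_o=Y_u\}\big].
\]
The roots occur only for $i=t$, and they contribute $(L-\|\eta_t\|^2)/\tau_t^2$, which is the closed form.
There are at most $\tr W-L$ other terms, and each expectation lies in $[-1,1]$.
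Since $\tr W\le L\|W\|$, this proves (ii).

Apply the covariance formula to the pair $(X,Y)$.
The derivative of each expectation in direction $h$, in any one argument, has magnitude at most $2\sigma^{-2}\sum_jW_{\ell j}\|h_j\|_\infty$.
Section $\ell$ contributes at most $W_{\ell\ell}\le\|W\|$ terms, and $\sum_{\ell,j}W_{\ell j}\|h_j\|_\infty\le\sqrt L\,\|W\|\,\|h\|_{2,\infty}$.
This proves (iii).
\end{IEEEproof}

\section{Layered Codes Amplify Perturbations}\label{app:layer}

\begin{proposition}\label{prop:layer}
In the setting of Theorem~\ref{thm:two}(c), put $d=\lfloor(d_v-1)/2\rfloor$, $k_0=\min\{m,\lfloor d_c/2\rfloor\}$, and $k_1=d_c-k_0$.
Some weighted graph obeying the degree bounds has
\[
2\tau^2\Lip_2(\eta)\ge\big(d\sqrt{k_0k_1}\big)^N\ge(\kappa/8)^N .
\]
\end{proposition}
\begin{IEEEproof}
The second inequality holds because $d\ge d_v/4$, $k_0\ge k/2$, and $k_1\ge d_c/2$.

\emph{The graph.}
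Take variable layers $\mathcal V_0,\dots,\mathcal V_N$ with $|\mathcal V_i|=k_0^{N-i}k_1^i$, and check layers $\mathcal Q_1,\dots,\mathcal Q_N$ with $|\mathcal Q_i|=dk_0^{N-i}k_1^{i-1}$.
Join $\mathcal V_{i-1}$ to $\mathcal Q_i$ by disjoint copies of $K_{k_0,d}$, and $\mathcal V_i$ to $\mathcal Q_i$ by disjoint copies of $K_{k_1,d}$.
Each check in $\mathcal Q_i$ then has $k_0$ \emph{inputs} in $\mathcal V_{i-1}$ and $k_1$ \emph{outputs} in $\mathcal V_i$.
Give its inputs weights that are independent over $\F_2$, and give each output the sum of these weights.
Finally, attach to every layer variable its own \emph{tail}: a path of $N$ new variables, linked by checks of degree two with unit weights.
All variable degrees are at most $2d+1\le d_v$.

\emph{Reduction to binary symbols.}
Send $r_\ell(g)\to-\infty$ for $g\notin\{0,1\}$.
The covariances in \eqref{eq:jac} converge to those of the tree law restricted to $\{0,1\}$, so it suffices to differentiate BP on this alphabet.
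A layer check now says that every input equals the parity of the outputs.
In terms of log-likelihood ratios (LLRs), its message to an output is
\begin{equation}\label{eq:llr}
2\operatorname{artanh}\Big(\tanh\Big(\tfrac12\sum_{\text{inputs }j}\lambda_j\Big)\prod_{\text{other outputs }j}\tanh(\lambda_j/2)\Big),
\end{equation}
where the $\lambda_j$ are the incoming messages.

\emph{The base point.}
After round $i$, a tail delivers the sum of the observation LLRs of its first $i$ variables.
Together with the observation at the layer variable, the tail therefore supplies a local LLR that can be chosen freely in each of the $N$ rounds and in the final belief.
Make these choices constant on each layer.
By symmetry, all messages sent from one layer to another in a given round are equal.
For $i=1,\dots,N$ in turn, choose the local LLRs so that, in round $i$, the messages $\mathcal V_{i-1}\to\mathcal Q_i$ equal $0$ and the messages $\mathcal V_i\to\mathcal Q_i$ equal $B>0$.
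Choose the last local LLR so that the final beliefs on $\mathcal V_N$ have LLR $0$.

\emph{The perturbation.}
Add $\epsilon$ to every observation LLR on $\mathcal V_0$.
Messages sent by $\mathcal V_i$ in rounds up to $i$ do not depend on $\epsilon$, since $\mathcal V_i$ is at distance $2i$ from $\mathcal V_0$.
Hence neither do the messages sent by $\mathcal Q_{i+1}$ in round $i$.
By \eqref{eq:llr}, passing through $\mathcal Q_i$ in round $i$ multiplies the derivative at $\epsilon=0$ by $k_0\vartheta$, where $\vartheta=\tanh(B/2)^{k_1-1}$.
Each variable in $\mathcal V_i$ then adds $d$ such messages.
The final LLRs on $\mathcal V_N$ thus have derivative $(dk_0\vartheta)^N$.

This perturbation corresponds to $h_\ell=\tau^2(e_0-e_1)/2$ on $\mathcal V_0$.
At LLR zero, a belief has derivative $(e_0-e_1)/4$ with respect to its LLR.
Therefore
\[
2\tau^2\Lip_2(\eta)\ge(dk_0\vartheta)^N\sqrt{|\mathcal V_N|/|\mathcal V_0|}=\big(d\vartheta\sqrt{k_0k_1}\big)^N .
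\]
Letting $B\to\infty$ completes the proof.
\end{IEEEproof}

\section{Effective Observation is Nearly Gaussian}\label{app:se}

We use Gaussian conditioning~\cite{bolthausen,bayati}, following the coupling strategy of Reeves~\cite{reeves}.
The state evolution process is built from $A$ itself and is then shown to solve the AMP recursion approximately.
As in~\cite{berthier}, a perturbation removes singular covariances.
The section-wise norms keep every estimate free of powers of $q$.

Assume Condition~\ref{cond}, and let $C$ denote constants that depend only on $T$ and $\gamma$.
We write $X=O_P(x)$ if, for every $\delta>0$, we have $\Pr(\|X\|>C'x)\le\delta$ for some $C'=C'(T,\gamma,\delta)$.
Note that $L\le Cn$, and that $\|s-\eta_t\|^2\le2L$ at every input.

For a standard Gaussian vector $\chi$, we use the Poincar\'e inequality $\operatorname{Var}F(\chi)\le\E\|\nabla F(\chi)\|^2$ and Stein's identity $\E\ip{\chi}{F(\chi)}=\E\dv F(\chi)$.
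In $\R^{qL}$, the usual bound on the maximum of $q$ Gaussians gives
\begin{equation}\label{eq:width}
\E\|\chi\|_{2,\infty}^2\le CL\ln q\le Cn .
\end{equation}
Chevet's inequality~\cite[Sec.~8.7]{vershynin} states that, for a standard Gaussian matrix $G$ and subsets $\mathcal X,\mathcal Y$ of the Euclidean unit balls, $\E\sup_{x\in\mathcal X,y\in\mathcal Y}\ip{y}{Gx}$ is at most an absolute constant times the sum of their Gaussian widths.
Applied to the unit ball of $\|\cdot\|_{2,1}$, with \eqref{eq:width}, it gives
\begin{equation}\label{eq:chevet}
\sup_{x\ne0}\frac{\|Ax\|}{\|x\|_{2,1}}=\sup_{z\ne0}\frac{\|A^\top z\|_{2,\infty}}{\|z\|}=O_P(1).
\end{equation}

Define the \emph{regularized process}, with the same denoisers and for $t\le T$, by $\tilde U^0=s$ and
\begin{gather*}
V^t=(\tilde U^t,\ \sigma\sqrt n,\ L^{1/3}e_t)\in\R^{qL}\times\R\times\R^{T+1},\qquad K_{it}=\E\ip{V^i}{V^t},\\
\Cov(\tilde H^i,\tilde H^t)=\frac{K_{it}}nI,\qquad \tilde U^{t+1}=s-\eta_t(s+\tilde H^0,\dots,s+\tilde H^t),
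\end{gather*}
where the $\tilde H^t$ are centered and jointly Gaussian.

\begin{lemma}\label{lem:reg}
The two processes can be coupled so that $\|\tilde H^t-H^t\|_{2,\infty}=O_P(\Lambda^tL^{1/3})$ for all $t\le T$.
\end{lemma}
\begin{IEEEproof}
Associate $V^t$ with $\tilde H^t$, and $V_0^t=(U^t,\sigma\sqrt n,0)$ with $H^t$.
Run the two recursions jointly, letting the covariance of any two Gaussian vectors be $I/n$ times the expected inner product of their associated vectors.
At each step this is a Gram matrix extending the previous one, so the coupling is well defined.

Put $\nu_t^2=\E\|V^t-V_0^t\|^2$.
The entries of $\tilde H^t-H^t$ are independent $\mathcal N(0,\nu_t^2/n)$, so \eqref{eq:width} gives $\E\|\tilde H^t-H^t\|_{2,\infty}^2\le C\nu_t^2$.
By Lemma~\ref{lem:ons}(i), $\nu_t\le L^{1/3}+C\Lambda\sum_{i<t}\nu_i$.
Hence $\nu_t\le C\Lambda^tL^{1/3}$.
\end{IEEEproof}

Let $\bar b_{ti}=n^{-1}\E\dv_i\eta_{t-1}(s+\tilde H^0,\dots,s+\tilde H^{t-1})$.

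\begin{proposition}\label{prop:approx}
The regularized process can be constructed jointly with $(A,w)$ and vectors $Z^t\in\R^n$ such that $\|Z^t\|\le C\sqrt L$ and
\begin{align}
\tilde H^t&=A^\top Z^t-\tilde U^t+O_P(\Lambda L^{1/3}),\label{eq:approxH}\\
Z^t&=w+A\tilde U^t+\sum_{i<t}\bar b_{ti}Z^i+O_P(\Lambda L^{1/3}).\label{eq:approxZ}
\end{align}
\end{proposition}
\begin{IEEEproof}
\emph{Construction.}
Write $K=\alpha^\top\alpha$ with $\alpha$ upper triangular and positive on the diagonal.
Since $L^{2/3}I\preceq K\preceq CL\,I$, we have $|\alpha_{it}|\le C\sqrt L$.
Let $G=[\sqrt nA,\ w/\sigma,\ G']$, where $G'$ has $T+1$ fresh standard Gaussian columns.
Let $\Gamma_{ij}$, $0\le i,j\le T$, be further independent standard Gaussians.
Denote by $\Pi$ the restriction to the first $qL$ coordinates.

For $t=0,\dots,T$, proceed in the following order.
Let $v_t$ be the last Gram--Schmidt unit vector of $V^0,\dots,V^t$, and set
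\[
\xi_t=Gv_t+\sum_{i<t}\big(\Gamma_{it}-\ip{f_i}{Gv_t}\big)f_i .
\]
Let $f_t$ be the last Gram--Schmidt unit vector of $\xi_0,\dots,\xi_t$, and set
\[
\chi_t=G^\top f_t+\sum_{j\le t}\big(\Gamma_{tj}-\ip{f_t}{Gv_j}\big)v_j,\qquad
\tilde H^t=\frac1{\sqrt n}\sum_{i\le t}\alpha_{it}\Pi\chi_i,\qquad
Z^t=\sum_{i\le t}\alpha_{it}f_i .
\]
Each product $Gv_t$ or $G^\top f_t$ is a linear observation of $G$ chosen from past data.
By induction, given the past, the block of $G$ between the orthogonal complements of the vectors already queried is still standard Gaussian.
The definitions of $\xi_t$ and $\chi_t$ keep the component coming from this block and replace the other components by fresh Gaussians.
Hence $\xi_0,\chi_0,\xi_1,\dots$ are independent standard Gaussian vectors, and $\tilde H$ has the required law.
Also $\|Z^t\|^2=K_{tt}\le CL$.

\emph{Action of $G$.}
For $j\le i$, we have $\ip{f_i}{Gv_j}=\ip{f_i}{\xi_j}$.
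This is zero for $j<i$.
For $j=i$, it is a chi variable with $n-i$ degrees of freedom, and so equals $\sqrt n+O_P(1)$.
It follows that
\begin{equation}\label{eq:Gf}
\xi_i=\sqrt n f_i+O_P(1),\qquad G^\top f_i=\chi_i+\sqrt n\,v_i+O_P(1).
\end{equation}
Moreover, $\ip{\chi_i}{v_j}$ equals $\ip{f_i}{Gv_j}$ for $i<j$, and $\Gamma_{ij}$ for $i\ge j$.
Thus, for $j\le t$,
\begin{equation}\label{eq:Gv}
Gv_j=\xi_j+\sum_{i<t}\big(\ip{\chi_i}{v_j}-\Gamma_{ij}\big)f_i .
\end{equation}

\emph{Gram matrix.}
Write $V^t=\sum_{j\le t}\hat\alpha_{jt}v_j$, so that $\hat K=\hat\alpha^\top\hat\alpha$ has entries $\ip{V^i}{V^t}$.
It obeys the same two-sided bounds as $K$.
By Lemma~\ref{lem:ons}(i), its entries are $C\Lambda\sqrt L$-Lipschitz functions of $(\chi_i)_i$.
The Poincar\'e inequality gives $\hat K-K=O_P(\Lambda\sqrt L)$.

Let $R$ be the Cholesky factor along the segment from $K$ to $\hat K$, and let $\dot R$ be its derivative.
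The matrix $B=\dot RR^{-1}$ is upper triangular, and $B+B^\top=R^{-\top}(\hat K-K)R^{-1}$.
In Frobenius norm, $\|B\|_F\le\|B+B^\top\|_F\le L^{-2/3}\|\hat K-K\|_F$.
As $\|R\|\le C\sqrt L$, integration gives
\begin{equation}\label{eq:chol}
\hat\alpha-\alpha=O_P(\Lambda L^{1/3}).
\end{equation}

\emph{First identity.}
By \eqref{eq:Gf} and \eqref{eq:chol},
\[
n^{-1/2}G^\top Z^t=n^{-1/2}\sum_{i\le t}\alpha_{it}\chi_i+V^t+O_P(\Lambda L^{1/3}).
\]
Applying $\Pi$ proves \eqref{eq:approxH}.

\emph{Second identity.}
By definition, $n^{-1/2}GV^t=A\tilde U^t+w+O_P(L^{1/3})$.
On the other hand, \eqref{eq:Gf}--\eqref{eq:chol} give
\begin{equation}\label{eq:GV}
n^{-1/2}GV^t=Z^t+n^{-1/2}\sum_{i<t}\ip{\chi_i}{V^t}f_i+O_P(\Lambda L^{1/3}).
\end{equation}
The added coordinates of $V^t$ are deterministic, so $\ip{\chi_i}{V^t}=\ip{\Pi\chi_i}{\tilde U^t}+O_P(\sqrt L)$.
Stein's identity yields
\[
\E\ip{\Pi\chi_i}{\tilde U^t}=-\sqrt n\sum_{j<t}\alpha_{ij}\bar b_{tj}.
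\]
Lemma~\ref{lem:ons}(i) implies $\|(D_j\eta_{t-1})^\top a\|\le\Lambda\|a\|_{2,\infty}$.
The gradient of $\ip{\Pi\chi_i}{\tilde U^t}$ with respect to all the $\chi$'s therefore has norm at most $\sqrt{2L}+C\Lambda\|\Pi\chi_i\|_{2,\infty}$.
By \eqref{eq:width} and the Poincar\'e inequality, this inner product has variance at most $C\Lambda^2n$.
The middle term on the right of \eqref{eq:GV} is thus $-\sum_{j<t}\bar b_{tj}Z^j+O_P(\Lambda)$, which proves \eqref{eq:approxZ}.
\end{IEEEproof}

It remains to compare this approximate solution with the decoder.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:se}]
With $u^t=s-s^t$ and $h^t=r^t-s$, recursion \eqref{eq:amp} reads
\[
z^t=w+Au^t+\sum_{i<t}b_{ti}z^i,\qquad h^t=A^\top z^t-u^t .
\]
Put $\varepsilon_t=\|z^t-Z^t\|+\|h^t-\tilde H^t\|_{2,\infty}$ and $E_t=\sum_{i<t}\varepsilon_i$.
Lemma~\ref{lem:ons} gives $\|u^t-\tilde U^t\|_{2,1}\le\Lambda E_t$ and $|b_{ti}|\le C\Lambda$.
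Parts (ii) and (iii) of that lemma, with the Poincar\'e inequality for the divergence, give
\[
|b_{ti}-\bar b_{ti}|\le\beta+\frac{C\Lambda^2\sqrt L}{n}\big(E_t+O_P(1)\big).
\]
Subtracting the identities of Proposition~\ref{prop:approx}, we obtain
\begin{align*}
z^t-Z^t&=A(u^t-\tilde U^t)+\sum_{i<t}\big[b_{ti}(z^i-Z^i)+(b_{ti}-\bar b_{ti})Z^i\big]+O_P(\Lambda L^{1/3}),\\
h^t-\tilde H^t&=A^\top(z^t-Z^t)-(u^t-\tilde U^t)+O_P(\Lambda L^{1/3}).
\end{align*}
By \eqref{eq:chevet} and $\|Z^i\|\le C\sqrt L$,
\[
\varepsilon_t\le O_P(1)\big(\Lambda^2E_t+\Lambda^2L^{1/3}+\beta\sqrt L\big).
\]
Induction from $E_0=0$ gives $\varepsilon_t=O_P(\Lambda^{2t+2}(L^{1/3}+\beta\sqrt L))$.
Now draw $H$ from its conditional law given $\tilde H$ under the coupling of Lemma~\ref{lem:reg}.
The same bound then holds for $\|h^t-H^t\|_{2,\infty}$, which controls the first term in the theorem.

For the second term, Lemma~\ref{lem:ons}(i) gives $\|u^t-U^t\|=O_P(\Lambda^{2t+1}(L^{1/3}+\beta\sqrt L))$, and both vectors have norm at most $\sqrt{2L}$.
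As for $\hat K$, the Poincar\'e inequality gives $\|U^t\|^2=n(\tau_t^2-\sigma^2)+O_P(\Lambda\sqrt L)$.
Combining these estimates and dividing by $L$ completes the proof.
\end{IEEEproof}

\end{document}
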